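\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\def\cQ{\mathcal{Q}}
\def\cX{\mathcal{X}}
\def\cP{\mathcal{P}}
\def\Ex{\mathbb{E}}
\def\one{\mathbf{1}}
\def\MI{\mathrm{MI}}
\def\lev{\mathrm{lev}}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{The Exact Query Cost of Valid Outputs, Loss by Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In validity-constrained distribution learning, a learner must come within $\epsilon_1$ of the loss of the best fully-valid model in a finite class $\cQ$, while placing mass at most $\epsilon_2$ on invalid outputs. It receives valid training data and may query the validity of any point. Rittler and Chaudhuri showed that the number of queries need not depend on $\cQ$ if the valid region lies in a VC class. We determine how far this assumption can be removed. For models with bounded densities, we give an exact formula for the least invalidity attainable with $\kappa\log|\cQ|$ queries as $|\cQ|\to\infty$. It covers every bounded non-increasing loss and the capped log-loss. The lower bound holds against improper, adaptive learners with any number of samples. For the log-loss capped at $M\ge3$ on a domain of unit volume, the formula has a sharp threshold at $\epsilon_2\approx e^{-\epsilon_1}/(eM)$. Above it, a number of queries independent of $\cQ$ suffices, with no assumption on the valid region. Below it, $\Theta(\log|\cQ|/(\epsilon_2\log M))$ queries are necessary and sufficient.
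\end{abstract}

\section{Introduction}

A generative model that fits its training data well can still produce programs that do not compile or sentences that mean nothing. Hanneke, Kalai, Kamath and Tzamos \cite{hkkt} proposed to prevent this with an oracle that reports whether a given output is valid. Their learner competes with the best fully-valid model in a class $\cQ$. For any non-increasing loss with values in $[0,M]$, it attains excess loss $\epsilon_1$ and invalidity $\epsilon_2$ with $O(M^2\log|\cQ|/(\epsilon_1^2\epsilon_2))$ queries. The factor $\log|\cQ|$ is the description length of a model. If the oracle is a person and the models are large, this factor alone is prohibitive.

Rittler and Chaudhuri \cite{rc} found two settings in which it disappears. Under the log-loss, no queries are needed when the data distribution belongs to $\cQ$. Under the capped log-loss, $\tilde O(D/(\epsilon_1\epsilon_2))$ queries suffice when the valid region belongs to a known class of VC dimension $D$. They suggested that the loss itself influences the cost of validity, and they called for a closer study of the log-loss and its capped variants. They also left open lower bounds against learners that use both samples and queries.

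In this paper we ask how much of this saving survives when the data distribution and the valid region are arbitrary, so that only the loss can help. We answer with a formula. To each loss we associate a function $\eta(\epsilon_1,\kappa)$, defined by an optimization over distributions on an interval. With $\kappa\log|\cQ|$ queries and $|\cQ|$ large, every invalidity above $\eta(\epsilon_1,\kappa)$ is attainable using $O(\log|\cQ|)$ samples. For every invalidity below it, there are classes on which the success probability of all learners tends to zero, however many samples they take.

In particular, each loss has a threshold $\eta(\epsilon_1,0)$ above which the query cost does not depend on $\cQ$. For the log-loss capped at $M$ on a domain of unit volume, it equals
\[
e^{-\epsilon_1}\max_{0<w<1}\,w(1-w)^{w-1}e^{-Mw}\ \approx\ \frac{e^{-\epsilon_1}}{eM}.
\]
Above this level, a query bound independent of $\cQ$ needs no VC assumption. Below it, the cost jumps to order $\log|\cQ|/(\epsilon_2\log M)$. This cost stays bounded as $\epsilon_1\to0$, and it \emph{decreases} with $M$, whereas the bound of \cite{hkkt} grows like $M^2/\epsilon_1^2$.

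\section{Related Work}

The closest works are \cite{hkkt,rc}, which we summarize in Section~\ref{sec:previous}. The lower bounds in both concern proper learners. We know of no earlier result that gives the query cost as a function of the loss, or that determines its leading constant.

Several neighboring problems have lower bounds. Kalai and Vempala \cite{kv} bound the hallucination rate of calibrated models from below. Wu, Grama and Szpankowski \cite{wgs} study non-hallucinating generation from positive examples without queries. Hanneke, Mehrotra, Velegkas and Zampetakis \cite{hmvz} characterize, on finite domains, the concept classes that can be learned without false positives from positive examples and membership queries. There the valid region belongs to a known class, and there is no benchmark distribution whose loss must be matched.

Our proofs adapt four known ideas. Combining densities through a loss is a form of opinion pooling \cite{gz,nr}, and under the log-loss our pool is an unnormalized geometric mean. Hiding the data in a sparse random set is a birthday-paradox argument, used for hallucination in \cite{wgs}. Our hard class is a random code, which we analyze by the truncation method of the soft-covering lemma \cite{wyner,cuff}. Finally, we turn a Bayesian information bound into a worst-case algorithm by solving a game in each round, as in exploration by optimization \cite{ls,lg,xz}.

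\section{Preliminaries}

\subsection{Problem Setup}

Let $\cX\subset\mathbb{R}^d$ have Lebesgue measure $\lambda(\cX)=1$. Any finite positive volume reduces to this case by rescaling densities. Fix $1<\beta<\infty$. A \emph{model class} is a finite set $\cQ$ of distributions on $\cX$ with densities $f_q\le\beta$, as in Theorem~4 of \cite{rc}. We write $\cP(A)$ for the set of probability vectors on a finite set $A$. Logarithms are natural.

A \emph{loss} is a non-increasing function $l:[0,\infty)\to\mathbb{R}$ with $l(z)/z\to0$ as $z\to\infty$. This includes all the bounded losses of \cite{rc} and the capped log-loss. We assume neither convexity nor continuity. Put $R=l(0)-l(\beta)$.

A \emph{validity function} is any measurable $v:\cX\to\{0,1\}$. For a distribution $P$ and an integrable $g\ge0$, let
\[
L_P(g)=\Ex_{X\sim P}\,l(g(X)),\qquad I(g)=\int_{\{v=0\}}g\,d\lambda .
\]
We identify distributions with their densities, and call $q$ \emph{fully-valid} if $I(q)=0$. The empirical loss on a sample $S$ is $L_S$. An \emph{instance} for $\cQ$ is a pair $(P,v)$ such that $P$ has a density, $P$ is fully-valid, and some model in $\cQ$ is fully-valid. Let $q^*$ be a fully-valid model of least loss.

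\subsection{Goal of Learning}

Fix $0<\epsilon_1<R$ and $0<\epsilon_2,\delta<1$. The learner knows $\cQ$, $l$ and these parameters. It receives $n$ independent samples from $P$ and makes at most $m$ adaptive, possibly randomized, queries to $v$. Both budgets are set in advance and may depend on everything the learner knows. It outputs a probability density $\hat f$, and it \emph{succeeds} if
\[
L_P(\hat f)\le L_P(q^*)+\epsilon_1\qquad\text{and}\qquad I(\hat f)\le\epsilon_2 .
\]
Let $m^*(N)$ be the least $m$ such that every class with $|\cQ|\le N$ has a learner that makes $m$ queries, takes finitely many samples, and succeeds with probability at least $3/4$ on every instance.

\subsection{Summary of Previous Results}\label{sec:previous}

Besides the improper algorithm mentioned above, \cite{hkkt} proves that proper learners can require $2^{\Omega(1/\epsilon_1)}$ queries.

Under the log-loss with $P\in\cQ$ and densities bounded above and below on their supports, \cite{rc} uses $\tilde O(\log|\cQ|/\min(\epsilon_1^2,\epsilon_2))$ samples and no queries. It also shows that proper learners without queries need $\Omega(1/\epsilon_2)$ samples. When $v$ lies in a class of VC dimension $D$ and all models have validity at least $\gamma$, its Theorem~3 uses $\tilde O(D/(\gamma\epsilon_2))$ queries for any bounded loss.

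Theorem~4 of \cite{rc} uses $\tilde O(D/(\epsilon_1\epsilon_2))$ queries for the capped log-loss. In place of the condition on $\gamma$, it assumes $f_q\le\beta$ and a known distribution of constant validity. In our setting the uniform distribution has validity at least $\lambda(f_{q^*}>0)\ge1/\beta$. So for the capped log-loss, our setting is that of their Theorem~4 with only the VC assumption removed.

\section{The Query Cost of Validity Under a General Loss}

\subsection{Towards a Formula}

We first describe the ingredients of the formula and the reason for each.

The first is the amount of density needed to reach a given loss. A learner may randomize the density it assigns to a small region, so we define the \emph{price} of loss $y$ as
\[
\phi(y)=\inf\{\Ex Z:\ Z\ge0\text{ takes finitely many values},\ \Ex\,l(Z)\le y\},\qquad\inf\emptyset=\infty .
\]

The second describes uncertainty about $q^*$. If $q^*$ is random, then its density at a fixed point is a random variable. A \emph{profile} is a finitely supported distribution $\mu$ on $[0,\beta]$, thought of as the law of this variable. Write
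\[
w(\mu)=\mu(\{0\}),\qquad z(\mu)=\Ex_{F\sim\mu}F,\qquad y(\mu)=\Ex_{F\sim\mu}\,l(F).
\]
To stay within $\epsilon_1$ of the average loss of $q^*$ at the point, the learner must spend density $\phi(y(\mu)+\epsilon_1)$ there.

The third is the information in a query. A point can be invalid only where $f_{q^*}$ vanishes. Suppose that it vanishes with probability $w$, and that the point is invalid with probability $a\le w$. The mutual information between the indicators of these two events is
\[
\MI(w,a)=h(a)-w\,h(a/w),
\]
where $h$ is the binary entropy and $\MI(0,0)=0$. A learner with $\kappa\log|\cQ|$ queries can afford to identify $q^*$ if each query yields more than $1/\kappa$ nats. The largest probability of invalidity that stays within this rate is
\[
a_\kappa(w)=\max\{a\in[0,w]:\ \kappa\,\MI(w,a)\le1\},\qquad\kappa\ge0 .
\]

We multiply the probability of invalidity by the density the learner must spend, and we allow different parts of the domain to have different profiles. This gives
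\begin{equation}\label{eq:eta}
\eta(\epsilon_1,\kappa)=\sup\Big\{\sum_{t}p_t\;a_\kappa\big(w(\mu_t)\big)\,\phi\big(y(\mu_t)+\epsilon_1\big)\ :\ \sum_tp_t\,z(\mu_t)=1\Big\}.
\end{equation}
The supremum is over finite lists of profiles $\mu_t$ with positive weights $p_t$ summing to one. The constraint says that $f_{q^*}$ integrates to one.

\subsection{A Lower Bound Against Samples and Queries Together}

Our main result is that no learner does better than \eqref{eq:eta}.

\begin{theorem}\label{thm:lower}
Let $\kappa>0$ and $\epsilon_2<\eta(\epsilon_1,\kappa)$. For all sufficiently large $N$ there is a class $\cQ$ with $|\cQ|\le N$ and the following property. For every $n$, and every learner with $n$ samples and at most $\kappa\log N$ queries, there is an instance on which the learner succeeds with probability at most $\delta$.
\end{theorem}

The proof treats the two resources separately. We support $P$ on a sparse random set and declare that set valid. Samples then say almost nothing about the validity of the surrounding space, although the learner must still cover that space to keep its loss low.

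To handle queries, we cut the domain into blocks and draw the density of each model on each block independently from a profile. One model is chosen in secret, and a random subset of the blocks where it vanishes is made invalid. With $\kappa\log N$ queries, this cannot be distinguished from making blocks invalid independently of one another. Finally, we choose the block masses of $P$ by convex duality, so that every output with small loss has invalidity at least about $\eta(\epsilon_1,\kappa)$.

\subsection{Algorithms}

The matching learners output pools of models. For a tolerance $\epsilon$ slightly below $\epsilon_1$, the \emph{pool} of $\pi\in\cP(\cQ)$ is
\begin{equation}\label{eq:pool}
g_\pi(x)=\phi\Big(\sum_q\pi(q)\,l(f_q(x))+\epsilon\Big).
\end{equation}
It has mass less than one. It withdraws mass from points where the models disagree, and these are the points whose validity is in doubt.

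Both algorithms sort the models by empirical loss into levels $0,\dots,H$, where $H$ does not depend on $\cQ$. They use two subroutines, specified in the Appendix. \textsc{Test}$(\pi)$ queries random draws from $g_\pi$ and accepts if few are invalid. \textsc{Round}$(\pi)$ converts $g_\pi$ to a probability density with nearly the same invalidity, and with loss at most about $\sum_q\pi(q)L_P(q)+\epsilon$.

Algorithm~\ref{alg:free} makes no attempt to identify $q^*$. For each level it computes one pool that puts little mass on the zero set of every model at or below that level. It uses queries to choose among these pools.

\begin{algorithm}[ht]
\caption{Pooling with a Number of Queries Independent of $\cQ$}\label{alg:free}
\begin{algorithmic}[1]
\State Draw a sample and let $\cQ_i=\{q:\lev(q)\le i\}$ for $i=0,\dots,H$
\State $\pi_i\gets\argmin_{\pi\in\cP(\cQ_i)}\max_{q\in\cQ_i}\int_{\{f_q=0\}}g_\pi\,d\lambda$ for each nonempty $\cQ_i$
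\State $lo\gets-1$, $hi\gets H$
\While{$hi-lo>1$}
\State $i\gets\lfloor(lo+hi)/2\rfloor$
\State \textbf{if} $\cQ_i\ne\emptyset$ and \textsc{Test}$(\pi_i)$ accepts \textbf{then} $hi\gets i$ \textbf{else} $lo\gets i$
\EndWhile
\State \textbf{return} \textsc{Round}$(\pi_{hi})$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:rate} uses a larger budget. Under any prior on instances, either some query yields more than $1/\kappa$ nats about $q^*$, or the pool of the prior has expected invalidity at most about $\eta(\epsilon_1,\kappa)$. The minimax theorem turns this dichotomy into a randomized move that makes progress on every instance. The levels are searched from the top down. As a result, $q^*$ remains a candidate until a good pool has been found, and no earlier query is wasted on a wrong guess of the optimal loss.

\begin{algorithm}[ht]
\caption{Attaining the Optimal Trade-Off}\label{alg:rate}
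\begin{algorithmic}[1]
\State Draw a sample and compute the levels; set $A\gets\cQ$ and $\rho(q)\gets1/|\cQ|$ for all $q$
\While{$A\ne\emptyset$ and fewer than $m$ queries have been charged}
\State Draw a move from the mixture that Lemma~\ref{lem:round} assigns to $(A,\rho)$
\If{the move is a probe}
\State Query one point and update the weights $\rho$ as the move prescribes
\ElsIf{the move proposes $\pi\in\cP(A)$ and \textsc{Test}$(\pi)$ accepts}
\State Record $\pi$, and delete from $A$ the models of the highest level present in $A$
\EndIf
\EndWhile
\State \textbf{return} \textsc{Round} of the last recorded $\pi$ (any density if there is none)
\end{algorithmic}
\end{algorithm}

\subsection{Guarantees}

In the next two theorems, the constants in the sample bounds depend on the fixed parameters and not on $\cQ$.

\begin{theorem}\label{thm:free}
Suppose $\Delta=\epsilon_2-\eta(\epsilon_1,0)>0$. For every class $\cQ$ and every instance, Algorithm~\ref{alg:free} succeeds with probability at least $1-\delta$. It uses $O(1+\log|\cQ|)$ samples and
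\[
\tilde O\Big(\frac{\epsilon_2}{\Delta^2}+\frac{\beta}{\Delta}\Big)
\]
queries, where $\tilde O$ hides factors polylogarithmic in $\beta$, $R/\epsilon_1$, $1/\Delta$ and $1/\delta$.
\end{theorem}

The term $\beta/\Delta$ pays for finding a region to hold the unused mass. It disappears if that mass may be placed on a single valid point, as in \cite{hkkt}. Theorem~\ref{thm:lower} also applies to such outputs, with the loss computed from the absolutely continuous part.

\begin{theorem}\label{thm:upper}
Let $\kappa>0$ and $\epsilon_2>\eta(\epsilon_1,\kappa)$. For all sufficiently large $N$, every class with $|\cQ|\le N$ and every instance, Algorithm~\ref{alg:rate} succeeds with probability at least $1-\delta$. It uses $O(\log N)$ samples and at most $\kappa\log N$ queries.
\end{theorem}

Theorems~\ref{thm:lower} and~\ref{thm:upper} show that \eqref{eq:eta} is the optimal trade-off, including the leading constant. Since $h\le\log2$, we have $a_\kappa(w)=w$ for all $\kappa\le1/\log2$. Thus $\eta(\epsilon_1,\cdot)$ is constant on $[0,1/\log2]$, and the query cost jumps at the threshold.

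\begin{corollary}
For every loss, $m^*(N)$ is bounded if $\epsilon_2>\eta(\epsilon_1,0)$. If $\epsilon_2<\eta(\epsilon_1,0)$, then $m^*(N)>\log_2N$ for all large $N$.
\end{corollary}

\section{Learning Under the Capped Log-Loss}

\subsection{Evaluating the Formula}

Now let $l(z)=\min(M,\log(1/z))$. Because $\lambda(\cX)=1$, the cap is measured from the loss of the uniform distribution. On a domain of another volume, $M$ should be read as the cap minus $\log\lambda(\cX)$. Define
\[
\theta_M=\max_{0<w<1}w(1-w)^{w-1}e^{-Mw}.
\]

\begin{theorem}\label{thm:log}
Let $M\ge3$, $\beta\ge2$ and $0<\epsilon_1\le1$.
\begin{enumerate}
\item[(a)] We have $\frac1{eM}\le\theta_M\le\frac1{e(M-1)}$, and
\[
\eta(\epsilon_1,\kappa)=e^{-\epsilon_1}\theta_M\qquad\text{for all }\ 0\le\kappa\le\frac{M-1}{\log(eM)} .
\]
\item[(b)] If also $\log\beta\le e^{M/4}$, then for all $\kappa>0$, with absolute constants,
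\[
\eta(\epsilon_1,\kappa)=\Theta\Big(\min\Big(\frac1M,\ \frac1{\kappa\log M}\Big)\Big).
\]
Moreover, $\eta(\epsilon_1,\kappa)=(1+o(1))\,e^{-\epsilon_1}/(\kappa\log M)$ as $M\to\infty$, uniformly over $\kappa\ge M$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:log}
Under the conditions of Theorem~\ref{thm:log}(b), $m^*(N)$ is bounded if $\epsilon_2>e^{-\epsilon_1}\theta_M$. If $\epsilon_2<e^{-\epsilon_1}\theta_M$, then for all large $N$, with absolute constants,
\[
m^*(N)=\Theta\Big(\frac{\log N}{\epsilon_2\log M}\Big).
\]
\end{corollary}

\subsection{Discussion of the Threshold}

The cap only affects densities below $e^{-M}$, so one might expect a threshold of that order. The true threshold is exponentially larger. A model that abandons a $1/M$ fraction of the data pays only about one nat. A learner that does not know which fraction was abandoned can spend that nat on lowering its density everywhere by a factor of $e$. This leaves mass about $1/(eM)$ on the abandoned region, which may be entirely invalid. Theorem~\ref{thm:log} shows that this example is essentially the worst one.

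For instance, with $M=20$ and $\epsilon_1$ small, invalidity $2\%$ is attainable with a number of queries that does not depend on the model class. Invalidity $1.8\%$ requires more than $4\log|\cQ|$ queries for some large classes.

This settles how far Theorem~4 of \cite{rc} extends beyond VC classes. A query bound independent of $\cQ$ holds for arbitrary validity functions above $e^{-\epsilon_1}\theta_M$. Below that level no such bound is possible, for any algorithm and any sample size.

\section{Conclusion}

We determined the asymptotic trade-off between queries and invalidity for each loss. The result makes precise the suggestion of \cite{rc} that the loss affects the cost of validity. The loss fixes a level of invalidity that can be reached without learning which model is valid, and any improvement on that level costs order $\log|\cQ|$ queries.

Theorems~\ref{thm:lower} and~\ref{thm:upper} hold as $N\to\infty$ with the other parameters fixed, and they do not decide the boundary case $\epsilon_2=\eta(\epsilon_1,\kappa)$. We have not optimized the sample sizes, and we make no claim of computational efficiency. It would be interesting to know whether the trade-off can be attained with only the optimization oracle of \cite{hkkt}.

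\newpage
\section{Appendix}

Integrals are with respect to $\lambda$ unless stated otherwise. In the proofs of Theorems~\ref{thm:lower} and~\ref{thm:upper}, asymptotic notation refers to $N\to\infty$ and is uniform over classes, instances and learners.

\subsection{Properties of the Price and Information Functions}

We begin with elementary facts about the ingredients of \eqref{eq:eta}.

\begin{lemma}\label{lem:price}
\begin{enumerate}
\item[(a)] The function $\phi$ is convex and non-increasing, and $\phi(y(\mu))\le z(\mu)$ for every profile. Also $\phi(l(z))\le z$ for all $z\ge0$. In particular, $\phi(l(\beta))\le\beta$ and $\phi(l(0))=0$.
\item[(b)] For $t>0$, $\phi$ is $(\beta/t)$-Lipschitz on $[l(\beta)+t,\infty)$.
\item[(c)] For $y\ge l(\beta)$ and $0\le\epsilon\le R$, we have $\phi(y+\epsilon)\le(1-\epsilon/R)\phi(y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Convexity follows by mixing two feasible random variables. The rest of (a) follows from the definition, taking $Z\sim\mu$ or $Z=z$. By convexity, all slopes to the right of $l(\beta)+t$ are at least $(\phi(l(\beta)+t)-\phi(l(\beta)))/t\ge-\beta/t$, which gives (b). For (c), use convexity between $y$ and $y+R$, and note that $\phi(y+R)=0$.
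\end{proof}

\begin{lemma}\label{lem:info}
The function $a_\kappa$ is non-decreasing, and $a_\kappa(w)=w$ whenever $\kappa h(w)\le1$. For $\kappa>0$ and $0<w<1$,
\[
\min\Big(w,\frac1{\kappa\log(e/w)}\Big)\le a_\kappa(w)\le\frac1{\kappa\log(1/w)} .
\]
The function $\eta(\epsilon_1,\cdot)$ is non-increasing and continuous on $(0,\infty)$.
\end{lemma}

\begin{proof}
We have $\partial_a\MI=\log\frac{1-a}{w-a}$ and $\partial_w\MI=\log(1-a/w)$. So $\MI$ is convex and non-decreasing in $a$, and non-increasing in $w$. Also $\MI(w,0)=0$ and $\MI(w,w)=h(w)\le w\log(e/w)$. Comparing with the tangent at $a=0$ and with the chord gives
\[
a\log(1/w)\le\MI(w,a)\le a\log(e/w).
\]
The claims about $a_\kappa$ follow. For $0<\kappa<\kappa'$, convexity gives $(\kappa/\kappa')a_\kappa\le a_{\kappa'}\le a_\kappa$, and the same inequalities pass to $\eta$.
\end{proof}

We will also need to truncate large densities. Let $\chi(B)=\sup_{z\ge B}(l(0)-l(z))/z$, which tends to $0$ as $B\to\infty$. For all $z\ge 0$ we have $l(\min(z,B))\le l(z)+\chi(B)z$. Hence, if $\int g\le1$ and $P$ has a bounded density $f_P$, then
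\begin{equation}\label{eq:trunc}
L_P(\min(g,B))\le L_P(g)+\|f_P\|_\infty\,\chi(B).
\end{equation}

\subsection{The Lower Bound}

The first step removes the samples. It shows that a learner for fully-valid data must also handle a known distribution $P_0$ that need not be valid. We write $I_v$ when the validity function needs to be specified.

\begin{lemma}\label{lem:hide}
Partition $\cX$ into finitely many parts of positive measure. Suppose that the densities of $P_0$ and of all models in $\cQ$ are constant on each part. Suppose that a learner with $n$ samples and $m$ queries succeeds with probability at least $p$ on every instance for $\cQ$.

Then for every $u>0$ there is a procedure with no samples and at most $m$ queries, whose output is a function $g'\ge0$ with $\int g'\le1$, and which has the following property. For every validity function $v_0$ and every $q\in\cQ$ that is fully-valid under $v_0$, with probability at least $p-u$,
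\[
L_{P_0}(g')\le L_{P_0}(q)+\epsilon_1+u\qquad\text{and}\qquad I_{v_0}(g')\le\epsilon_2+u .
\]
\end{lemma}

\begin{proof}
Split each part into $r$ \emph{groups} of equal measure, and each group into $b$ \emph{pieces} of equal measure. The integers $b,r$ and a truncation level $B'$ are chosen at the end. Each group has $P_0$-mass at most $1/r$.

The procedure draws $X_1,\dots,X_n$ from $P_0$ by itself and runs the learner on them. It answers ``valid'' to any query in a piece containing some $X_i$, and passes the other queries to $v_0$. When the learner outputs $\hat f$, the procedure returns the function $g'$ that is $0$ on groups containing a sample and $\min(\hat f,B')$ elsewhere.

A \emph{selection} $W$ is a union of one piece from each group. Let $P_W$ have density $bf_{P_0}\one_W$, and let $v_W=\max(v_0,\one_W)$. Both $P_W$ and $q$ are fully-valid under $v_W$, so $(P_W,v_W)$ is an instance. Since $P_W$ and $P_0$ give each group the same mass, $L_{P_W}(q)=L_{P_0}(q)$.

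We couple the simulation with a real run on a random instance. Let $W'$ be a uniformly random selection, independent of the simulation. Obtain $W$ from $W'$ as follows: in each group containing a sample, select instead the piece containing the first such sample. Let $X_i'=X_i$ if $X_i$ is the first sample in its group. Otherwise, draw $X_i'$ uniformly from the piece of $W$ in that group. Given the sequence of groups, $W$ is uniform, and the $X_i'$ are independent and uniform on the selected pieces. Hence, given $W$, the $X_i'$ are i.i.d.\ from $P_W$.

Run the learner on $(X_i')$ with oracle $v_W$ and the same coins. This run agrees with the simulation unless two samples share a group or a simulated query falls in $W'$. These events have probability at most $n^2/r$ and $m/b$. So with probability at least $p-n^2/r-m/b$, the simulated output satisfies
\begin{equation}\label{eq:real}
L_{P_W}(\hat f)\le L_{P_0}(q)+\epsilon_1\qquad\text{and}\qquad I_{v_W}(\hat f)\le\epsilon_2 .
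\end{equation}

The function $g'$ vanishes on every group where $W$ and $W'$ differ. Put $R'=l(0)-l(B')$. Using \eqref{eq:trunc} for the second line, we get
\begin{align*}
I_{v_0}(g')&\le I_{v_W}(\hat f)+\textstyle\int_{W'}g',\\
L_{P_{W'}}(g')=L_{P_W}(g')&\le L_{P_W}(\hat f)+b\|f_{P_0}\|_\infty\chi(B')+R'n/r .
\end{align*}
Now condition on $g'$, which is independent of $W'$. The integral $\int_{W'}g'$ has mean at most $1/b$, so it exceeds $u$ with probability at most $1/(bu)$. The loss $L_{P_{W'}}(g')$ is a sum of independent terms, one for each group. It has mean $L_{P_0}(g')$ and variance at most $R'^2/r$. It therefore falls below $L_{P_0}(g')-u/3$ with probability at most $9R'^2/(ru^2)$.

Choose $b$ so that $(m+1/u)/b\le u/2$. Next choose $B'$ so that $b\|f_{P_0}\|_\infty\chi(B')\le u/3$. Finally choose $r$ so that $R'n/r\le u/3$ and $n^2/r+9R'^2/(ru^2)\le u/2$. Together with \eqref{eq:real}, the bounds above give the claim.
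\end{proof}

Next we choose $P_0$. Assume $\epsilon_2<\eta(\epsilon_1,\kappa)$. By Lemma~\ref{lem:info}, there is $\kappa'>\kappa$ with $\epsilon_2<\eta(\epsilon_1,\kappa')$. Choose profiles $\mu_1,\dots,\mu_T$ and weights $p_t$ feasible in \eqref{eq:eta}, and numbers $\xi,\sigma\in(0,1)$, such that
\[
(1-\xi)\sum_tp_t\,a_t\,\phi(y_t+\epsilon_1)\ge\epsilon_2+4\sigma .
\]
Here $w_t=w(\mu_t)$, $y_t=y(\mu_t)$ and $a_t=a_{\kappa'}(w_t)$. Partition $\cX$ into a set $\cX_0$ of measure $\xi$ and sets $\cX_t$ of measure $(1-\xi)p_t$. Let $a(x)$ equal $a_t$ on $\cX_t$ and $0$ on $\cX_0$.

The point $y_t+\epsilon_1$ lies in the interior of the set where $\phi$ is finite. So $\phi$ has a subgradient $-s_t\le0$ there. If $\phi(y_t+\epsilon_1)>0$ then $s_t>0$, because $\phi(l(0))=0$. Hence $C_0=\sum_t\lambda(\cX_t)a_ts_t$ is positive. Let $P_0$ have density $a_ts_t/C_0$ on $\cX_t$ and $0$ on $\cX_0$, and put $\tau=\sum_tP_0(\cX_t)y_t$. For all $z\ge0$,
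\[
z\ge\phi(l(z))\ge\phi(y_t+\epsilon_1)-s_t\big(l(z)-y_t-\epsilon_1\big).
\]
Substitute $z=g(x)$, multiply by $a_t$, and integrate. For every bounded $g\ge0$, this gives
\begin{equation}\label{eq:dual}
\int a\,g\ \ge\ \epsilon_2+4\sigma-C_0\big(L_{P_0}(g)-\tau-\epsilon_1\big).
\end{equation}
Fix
\[
u=\min\Big(\sigma,\ \frac{\sigma}{3C_0},\ \frac\delta4,\ \xi,\ \xi(\beta-1)\Big),
\]
and fix $B$ with $\|f_{P_0}\|_\infty\chi(B)\le u$. None of these choices depends on $N$.

We now build the class. Let $K=\lceil\log^2N\rceil$, $k=\lceil\sqrt{\log N}\rceil$ and $m'=\kappa\log N+k$. For each $t\ge1$, split $\cX_t$ into $K$ \emph{blocks} of equal measure, said to have type $t$. We consider two laws for a validity function $v_0$ that is constant on blocks and equal to $1$ on $\cX_0$.
\begin{itemize}
\item Under the \emph{null} law, each block of type $t$ is invalid independently with probability $a_t$.
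\item Under the \emph{planted} law for models $q_1,\dots,q_N$, an index $J$ is chosen uniformly. Each block of type $t$ on which $f_{q_J}=0$ is invalid independently with probability $a_t/w_t$. All other blocks are valid, so $q_J$ is fully-valid.
\end{itemize}
The next lemma gives one class for which no query strategy can tell these laws apart.

\begin{lemma}\label{lem:code}
For all large $N$ there are models $q_1,\dots,q_N$ with the following properties.
\begin{enumerate}
\item[(a)] Each density is at most $\beta$ and is constant on each block and on $\cX_0$. Also $L_{P_0}(q_j)\le\tau+u$ for all $j$.
\item[(b)] For every randomized adaptive procedure with at most $m'$ queries, the joint laws of its coins and the answers it receives, under the null and planted laws, are within total variation distance $2u$.
\end{enumerate}
\end{lemma}

\begin{proof}
A \emph{codeword} $F$ has independent entries $F(i)\sim\mu_t$, one for each block $i$ of each type $t$. Draw independent codewords $F_1,\dots,F_N$. Let $f_{q_j}$ equal $F_j(i)$ on block $i$, and let it equal on $\cX_0$ the constant that makes its integral one.

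The mass of $q_j$ outside $\cX_0$ has mean $1-\xi$, and $L_{P_0}(q_j)$ has mean $\tau$. By Hoeffding's inequality, each deviates from its mean by more than $u$ with probability $e^{-\Omega(K)}=o(1/N)$. If no such deviation occurs, all the constants on $\cX_0$ lie in $[1-u/\xi,1+u/\xi]\subseteq[0,\beta]$. So (a) holds with probability $1-o(1)$.

For (b), let $\omega$ be a labeling of some subset of the blocks. Let $\Pr_0(\omega)$ be the null probability that $v_0$ agrees with $\omega$. Let $\Pr(\omega\mid F)$ be that probability when the labels are planted from the codeword $F$. Then $\Ex_F\Pr(\omega\mid F)=\Pr_0(\omega)$. Labelings with $\Pr_0(\omega)=0$ occur under neither law, and we discard them. Fix $\alpha\in(\kappa/\kappa',1)$ and define
\[
\Lambda_F(\omega)=\frac{\Pr(\omega\mid F)}{\Pr_0(\omega)},\qquad
Y_F(\omega)=\Lambda_F(\omega)\,\one[\Lambda_F(\omega)\le N^\alpha],\qquad
\bar Y(\omega)=\Ex_FY_F(\omega)\le1 .
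\]
We have $Y_F\ge0$ and $\Ex_FY_F^2\le N^\alpha$. The Chernoff method, with $e^{-x}\le1-x+x^2/2$ for $x\ge0$, gives
\[
\Pr\Big(\frac1N\sum_jY_{F_j}(\omega)<\bar Y(\omega)-u\Big)\le\exp\big(-u^2N^{1-\alpha}/2\big).
\]
There are at most $3^{TK}=e^{O(\log^2N)}$ labelings. For large $N$ we may therefore fix codewords that satisfy (a) and whose planted law $\Pr_1$ satisfies
\begin{equation}\label{eq:cover}
{\Pr}_1(\omega)\ge(\bar Y(\omega)-u)\,{\Pr}_0(\omega)\qquad\text{for all }\omega .
\end{equation}

Now take any procedure and fix its coins. Queries in $\cX_0$ and repeated queries to a block can be omitted. What remains is a decision tree of depth at most $m'$, and each leaf corresponds to a labeling $\omega$. By \eqref{eq:cover}, the total variation distance between the two laws of the leaf is at most
\[
u+\sum_{\text{leaves }\omega}{\Pr}_0(\omega)\big(1-\bar Y(\omega)\big)
=u+\Ex_F\sum_{\text{leaves }\omega}\Pr(\omega\mid F)\,\one[\Lambda_F(\omega)>N^\alpha].
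\]
The last term is the probability that $\log\Lambda_F(\omega)>\alpha\log N$ in the following experiment. Draw a fresh codeword $F$, plant labels from it, and run the tree on these labels to reach a leaf $\omega$.

In this experiment, the pairs consisting of $F(i)$ and the label of block $i$ are independent across blocks. So $\log\Lambda_F(\omega)$ is a sum of one term for each query. These terms take values in a finite set that does not depend on $N$. Given the pairs at earlier queries, the term for a block of type $t$ has mean $\MI(w_t,a_t)\le1/\kappa'$. The conditional means thus sum to at most $m'/\kappa'=(\kappa/\kappa'+o(1))\log N$. By Azuma's inequality, the probability in question is $o(1)$, uniformly over trees. It is at most $u$ for large $N$, and averaging over the coins proves (b).
\end{proof}

It remains to show that indistinguishability prevents learning. We do so by using a few further queries to audit the output.

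\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\cQ=\{q_1,\dots,q_N\}$ be given by Lemma~\ref{lem:code}. Suppose that some learner with at most $\kappa\log N$ queries succeeds with probability more than $\delta$ on every instance. Take the procedure of Lemma~\ref{lem:hide}, and truncate its output to $g=\min(g',B)$.

Under the planted law, with probability at least $\delta-u$, we have $I_{v_0}(g)\le\epsilon_2+u$ and, by \eqref{eq:trunc}, $L_{P_0}(g)\le\tau+\epsilon_1+3u$. By \eqref{eq:dual} and the choice of $u$, these imply
\begin{equation}\label{eq:gap}
\int a\,g-I_{v_0}(g)\ge2\sigma .
\end{equation}

Extend the procedure by querying $k$ independent uniform points $U_1,\dots,U_k$, and set
\[
\hat I=\frac1k\sum_{i=1}^kg(U_i)\,\one[v_0(U_i)=0].
\]
Given $g$ and $v_0$, this has mean $I_{v_0}(g)$ and variance at most $B^2/k$. So $|\hat I-I_{v_0}(g)|<\sigma$ with probability $1-o(1)$ under the planted law.

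Next consider the null law. Each block has measure at most $1/K$. So the probability that some $U_i$ falls in a block that was queried before it is at most $km'/K=o(1)$. The labels of unqueried blocks are independent of the past. Hence, outside an event of probability $o(1)$, we can couple the indicators $\one[v_0(U_i)=0]$ with conditionally independent Bernoulli variables of means $a(U_i)$. Chebyshev's inequality then gives $|\hat I-\int ag|<\sigma$ with null probability $1-o(1)$.

This last event is determined by the coins and answers of a procedure with at most $m'$ queries. By Lemma~\ref{lem:code}(b), it has planted probability at least $1-2u-o(1)$. Thus \eqref{eq:gap} has planted probability at most $2u+o(1)$. We conclude that $\delta\le3u+o(1)$, which is false for large $N$ because $u\le\delta/4$.
\end{proof}

\subsection{Analysis of Pooling}

We turn to the upper bounds. The following lemma connects the pool \eqref{eq:pool} with the formula \eqref{eq:eta}. Write $w_\pi(x)=\pi(\{q:f_q(x)=0\})$.

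\begin{lemma}\label{lem:pool}
For $0<\epsilon<R$, $\kappa\ge0$ and $\pi\in\cP(\cQ)$,
\[
\int g_\pi\le1-\epsilon/R\qquad\text{and}\qquad\int a_\kappa(w_\pi)\,g_\pi\le\eta(\epsilon,\kappa).
\]
\end{lemma}

\begin{proof}
Let $\mu_x$ be the law of $f_q(x)$ for $q\sim\pi$. Then $\int z(\mu_x)\,d\lambda(x)=1$. By Lemma~\ref{lem:price}, $g_\pi(x)\le(1-\epsilon/R)z(\mu_x)$, which gives the first claim.

For $z\in[0,\beta]$, let $\psi(z)$ be the supremum defining $\eta(\epsilon,\kappa)$, with the right side of the constraint changed from $1$ to $z$. This function is bounded and concave. Since $1$ is an interior point of $[0,\beta]$, there is a real $s$ with $\psi(z)\le\eta(\epsilon,\kappa)+s(z-1)$ for all $z$. Now $a_\kappa(w_\pi(x))g_\pi(x)\le\psi(z(\mu_x))$, and integrating gives the second claim.
\end{proof}

The price $\phi$ allows randomized densities, and a pool has mass less than one. The subroutine \textsc{Round} deals with both points.

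\begin{lemma}\label{lem:rounding}
Fix $0<\epsilon<R$, $\gamma>0$ and $\sigma,\delta'\in(0,1/2)$. There is a procedure \textsc{Round} that, given $\pi$, returns with probability at least $1-\delta'$ a probability density $\hat f$ with
\[
L_P(\hat f)\le\sum_q\pi(q)L_P(q)+\epsilon+\gamma\qquad\text{and}\qquad I(\hat f)\le I(g_\pi)+2\sigma .
\]
It makes $O(\beta\sigma^{-1}\log^2(\beta/\delta'))$ queries, and its sample size does not depend on $\cQ$ or $\pi$.
\end{lemma}

\begin{proof}
Let $s=\min(\sigma,\epsilon/R)/2$. Round $\sum_q\pi(q)l(f_q(x))+\epsilon$ up to a point $\bar y(x)$ of the grid $l(\beta)+(\gamma/2)\mathbb{N}$. The possible values lie in a finite set that does not depend on $\cQ$ or $\pi$. For each value $y$ in this set, fix a step function $Z_y:[0,1]\to[0,\infty)$ such that, for uniform $U$,
\[
\Ex\,l(Z_y(U))\le y\qquad\text{and}\qquad\Ex Z_y(U)\le\phi(y)+s .
\]
Let $B$ bound all values of the functions $Z_y$ and $|l(Z_y)|$.

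For a small $\xi>0$, we partition $\cX$ into finitely many sets whose $P$-mass and measure are at most $\xi$. To do so, cut along the first coordinate at each point of a fresh sample, and then refine until the measures are small. The first coordinate has a continuous law under $P$, so the line splits into $\lceil2/\xi\rceil$ intervals of equal probability. If each interval receives a sample, the partition is as required. A sample size depending only on $\xi$ and $\delta'$ ensures this with probability at least $1-\delta'/3$.

Draw an independent uniform $U_E$ for each set $E$ of the partition, and let $g'(x)=Z_{\bar y(x)}(U_E)$ for $x\in E$. Then
\[
\Ex L_P(g')\le\sum_q\pi(q)L_P(q)+\epsilon+\frac\gamma2,\qquad
\Ex\int g'\le1-\frac\epsilon R+s,\qquad
\Ex I(g')\le I(g_\pi)+s .
\]
Each of the three random quantities has variance at most $B^2\xi$. Take $\xi=\delta'\min(s,\gamma/2)^2/(9B^2)$, assuming without loss of generality that $B\ge1$. By Chebyshev's inequality, with probability at least $1-\delta'/3$ none of them exceeds its mean by more than $\min(s,\gamma/2)$. In that case $g'$ meets the loss bound, $\int g'\le1$, and $I(g')\le I(g_\pi)+\sigma$.

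It remains to place the missing mass. Call two points equivalent if the same models vanish at both. There are finitely many equivalence classes. A uniform point lies in $\{f_{q^*}>0\}$ with probability at least $1/\beta$, and its class is then valid almost everywhere. Draw $r=\lceil\beta\log(6/\delta')\rceil$ uniform points, and query $\lceil\sigma^{-1}\log(6r/\delta')\rceil$ uniform points from the class of each. With probability at least $1-\delta'/3$, one of these classes returns only valid answers, and every class that does so has invalid fraction at most $\sigma$. Spread the mass $1-\int g'$ uniformly on such a class and add it to $g'$. This adds at most $\sigma$ to the invalidity and cannot increase the loss. If any step is impossible, return an arbitrary density.
\end{proof}

We can now specify the parameters shared by both algorithms. Let $\kappa'\ge0$ satisfy $\Delta=\epsilon_2-\eta(\epsilon_1,\kappa')>0$. Set
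\[
\sigma=\frac\Delta{10},\qquad\gamma=\frac{\sigma\epsilon_1}{8\beta},\qquad\epsilon=\epsilon_1-4\gamma\ge\frac{\epsilon_1}2,\qquad\bar\eta=\eta(\epsilon_1,\kappa')+\sigma .
\]
By Lemma~\ref{lem:price}(b), $\phi$ is $(2\beta/\epsilon_1)$-Lipschitz on $[l(\beta)+\epsilon,\infty)$. Hence $\eta(\epsilon,\kappa')\le\bar\eta$.

Take a sample $S$ of size $O(R^2\gamma^{-2}\log(8|\cQ|/\delta))$. With probability at least $1-\delta/4$, we have $|L_S(q)-L_P(q)|\le\gamma$ for all $q\in\cQ$. We condition on such a sample. Define
\[
\lev(q)=\Big\lfloor\frac{L_S(q)-l(\beta)}\gamma\Big\rfloor\in\{0,\dots,H\},\qquad H=\lfloor R/\gamma\rfloor .
\]
If $\lev(q)\le\lev(q^*)$, then $L_P(q)\le L_P(q^*)+3\gamma$.

Call $\pi$ \emph{good} if it is supported on levels at most $\lev(q^*)$ and $I(g_\pi)\le\bar\eta+6\sigma$. Given a good $\pi$, \textsc{Round} with $\delta'=\delta/4$ has excess loss at most $\epsilon+4\gamma=\epsilon_1$ and invalidity at most $\bar\eta+8\sigma<\epsilon_2$. It therefore suffices to find a good $\pi$ with probability at least $1-\delta/2$.

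\textsc{Test}$(\pi)$ performs $k$ independent trials. In each trial, with probability $\int g_\pi$, it queries a point drawn from the density proportional to $g_\pi$. A trial thus finds an invalid point with probability $I(g_\pi)$. The test accepts if at most $(\bar\eta+5\sigma)k$ trials do so, and we charge it $k$ queries. We say that it \emph{errs} if it rejects when $I(g_\pi)\le\bar\eta+4\sigma$, or accepts when $I(g_\pi)>\bar\eta+6\sigma$. By the Chernoff bound, $k=O(\epsilon_2\sigma^{-2}\log(1/\delta''))$ makes the probability of an error at most $\delta''$.

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Take $\kappa'=0$. The function $(\pi,\nu)\mapsto\int w_\nu g_\pi$ on $\cP(\cQ_i)^2$ is continuous, convex in $\pi$ and linear in $\nu$. By the minimax theorem, Lemma~\ref{lem:pool} and $a_0(w)=w$,
\[
\max_{q\in\cQ_i}\int_{\{f_q=0\}}g_{\pi_i}
=\min_\pi\max_\nu\int w_\nu g_\pi
=\max_\nu\min_\pi\int w_\nu g_\pi
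\le\max_\nu\int w_\nu g_\nu\le\bar\eta .
\]
Up to a null set, $\{v=0\}\subseteq\{f_{q^*}=0\}$. Hence $I(g_{\pi_i})\le\bar\eta$ for all $i\ge\lev(q^*)$.

The algorithm performs at most $\lceil\log_2(H+1)\rceil$ tests. Choose $k$ so that none errs with probability at least $1-\delta/2$. The search then maintains $lo<\lev(q^*)$ and $I(g_{\pi_{hi}})\le\bar\eta+6\sigma$. It ends with $hi=lo+1\le\lev(q^*)$, so $\pi_{hi}$ is good. Adding the queries of the tests and of \textsc{Round} gives the stated bound.
\end{proof}

\subsection{Attaining the Optimal Trade-Off}

Assume $\epsilon_2>\eta(\epsilon_1,\kappa)$. By Lemma~\ref{lem:info}, there is $\kappa'\in(0,\kappa)$ with $\epsilon_2>\eta(\epsilon_1,\kappa')$. We use the parameters of the previous subsection for this $\kappa'$. Choose $c$ and $\zeta\in(0,1)$ such that
\[
\frac1\kappa<c<\frac1{\kappa'}-3\zeta .
\]
Let $m=\lceil c^{-1}\log N+\log^{2/3}N\rceil$. Choose $k=O(\log m)$ so that each test errs with probability at most $\delta/(4m)$.

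Partition $\cX$, up to a null set, into finitely many \emph{cells} of positive measure. We require that on each cell, every $\one[f_q=0]$ is constant and every $l(f_q)$ varies by at most $\gamma$. Then every pool varies by at most $\sigma$ on each cell.

A \emph{state} is a nonempty set $A\subseteq\cQ$ with positive weights $\rho$ on $A$ of sum at most one. A \emph{scenario} is a pair $(q,\iota)$, where $q\in A$ and $\iota$ assigns to each cell $C$ a number $\iota_C\in[0,1]$, with $\iota_C=0$ if $f_q>0$ on $C$. Put $I_\iota(g)=\sum_C\iota_C\int_Cg$. While $q^*\in A$, the \emph{true scenario} is $(q^*,\iota^*)$, where $\iota^*_C$ is the invalid fraction of $C$. Because pools vary little on cells,
\begin{equation}\label{eq:cells}
|I_{\iota^*}(g_\pi)-I(g_\pi)|\le\sigma\qquad\text{for all }\pi .
\end{equation}

There are two kinds of moves. Each has a \emph{reward} in scenario $(q,\iota)$, which the learner need not observe.
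\begin{itemize}
\item A \emph{probe} specifies a cell $C$ and two weight vectors $\rho^0,\rho^1$ on $A$. Each has sum at most one and satisfies $\zeta/2\le\rho^y/\rho\le1/\zeta$. The learner queries a uniform point of $C$ and receives an answer $Y$, which is $0$ with probability $\iota_C$. It then replaces $\rho$ by $\rho^Y$. The reward is $\log(\rho^Y(q)/\rho(q))$.
\item A \emph{proposal} specifies $\pi\in\cP(A)$, which is then tested. The reward is
\[
\frac{ck}\sigma\big(\bar\eta+2\sigma-I_\iota(g_\pi)\big).
\]
\end{itemize}
The scaling of the second reward makes a rejected proposal pay for the queries of its test.

\begin{lemma}\label{lem:round}
In every state there is a finite mixture of moves whose expected reward is at least $c$ in every scenario.
\end{lemma}

\begin{proof}
For fixed $q$, expected rewards are affine in $\iota$. So it suffices to treat the finitely many scenarios in which every $\iota_C$ is $0$ or $1$. Let $(J,\iota)$ be drawn from any prior on these scenarios, and let $\pi$ be the law of $J$. Write $w_C$ for the value of $w_\pi$ on $C$, and let $b_C=\Pr(\iota_C=1)\le w_C$. We find a move with expected reward at least $c_1=\min(2c,1/\kappa'-3\zeta)>c$ under this prior.

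Suppose first that $b_C\le a_{\kappa'}(w_C)$ for all cells. By Lemma~\ref{lem:pool}, $\Ex I_\iota(g_\pi)\le\bar\eta$. So proposing $\pi$ has expected reward at least $2ck\ge c_1$.

Otherwise, some cell $C$ has $\MI(w_C,b_C)>1/\kappa'$. Let $Y=1-\iota_C$, and let $\pi(\cdot\mid y)$ be the law of $J$ given $Y=y$. Both values of $Y$ have positive probability, since the mutual information is positive. Probe $C$ with
\[
\rho^y(q)=\frac1{1+\zeta}\max\Big(\zeta\rho(q),\ \min\big(\pi(q\mid y),\ \rho(q)/\zeta\big)\Big).
\]
These weights have sum at most one and obey the required ratio bounds. Almost surely,
\[
\frac{\rho(J)}{\rho^Y(J)}\le(1+\zeta)\Big(\zeta+\frac{\rho(J)}{\pi(J\mid Y)}\Big)
=(1+\zeta)\,\frac{\pi(J)}{\pi(J\mid Y)}\Big(\zeta\,\frac{\pi(J\mid Y)}{\pi(J)}+\frac{\rho(J)}{\pi(J)}\Big).
\]
We have $\Ex[\rho(J)/\pi(J)]\le1$. Also $\pi(q\mid y)/\pi(q)\le1/\Pr(Y=y)$, and $Y$ is binary, so $\Ex[\pi(J\mid Y)/\pi(J)]\le2$. By Jensen's inequality, the expected reward is at least
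\[
\Ex\log\frac{\pi(J\mid Y)}{\pi(J)}-\log(1+\zeta)-\log(1+2\zeta).
\]
The first term is the mutual information between $J$ and $Y$. The event that $f_J$ vanishes on $C$ is determined by $J$, so this term is at least $\MI(w_C,b_C)$ by data processing. The expected reward is therefore at least $1/\kappa'-3\zeta\ge c_1$.

The vectors of expected rewards of all moves form a bounded subset of a finite-dimensional space. By the minimax theorem, its closed convex hull contains a vector with all coordinates at least $c_1$. Since $c_1>c$, some finite mixture has all coordinates at least $c$.
\end{proof}

The probes cannot earn more than $\log N$ in total, because the weight of $q^*$ never exceeds one. This limits how long $q^*$ can remain in $A$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Every round is charged at least one query, so there are at most $m$ rounds. For $t\le m$, let $X_t$ be the reward of round $t$ in the true scenario if that round is played and begins with $q^*\in A$. Otherwise let $X_t=c$. Then $|X_t|=O(k)$, and by Lemma~\ref{lem:round} the conditional mean of $X_t$ given the past is at least $c$. By Azuma's inequality and a union bound, with probability at least $1-\delta/2$ no test errs and
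\[
\sum_{t\le m}(X_t-c)\ge-O(k\sqrt m).
\]
We work on this event.

Suppose that $q^*$ is never deleted. Let the run have $t_0$ rounds, of which $r$ are rejected proposals. The rewards of the probes telescope to at most $\log N$. Each accepted proposal deletes a level, so there are at most $H+1$ of them, and each has reward at most $ck/\sigma$. A rejected proposal has $I(g_\pi)>\bar\eta+4\sigma$, so by \eqref{eq:cells} its reward is at most $-ck$. Therefore
\[
ct_0-O(k\sqrt m)\le\log N+(H+1)ck/\sigma-ckr .
\]
Since $A$ never became empty, at least $m$ queries were charged. Thus
\[
m\le t_0+kr+k(H+1)\le c^{-1}\log N+O(\sqrt m\log m).
\]
For large $N$ this contradicts the definition of $m$.

So $q^*$ is deleted in some round. The proposal recorded in that round is supported on levels at most $\lev(q^*)$, and so are all later proposals. Every recorded proposal passed a test that did not err. Hence the last recorded proposal is good. The total number of queries, including those of \textsc{Round}, is always at most $m+k+O(1)$. This is at most $\kappa\log N$ for large $N$, because $1/c<\kappa$.
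\end{proof}

\subsection{The Capped Log-Loss}

We first compute the price function, and then compare every profile with a two-point profile.

\begin{proof}[Proof of Theorem~\ref{thm:log}]
Here $R=M+\log\beta$. We claim that
\[
\phi(y)=\begin{cases}e^{-y}&\text{if }y\le M-1,\\ e^{1-M}\max(M-y,0)&\text{if }y\ge M-1.\end{cases}
\]
The right side is convex, non-increasing, at most $e^{-y}$, and zero at $M$. Its value at $l(z)$ is thus at most $z$, and Jensen's inequality shows that it is at most $\phi$. It is attained by a constant $Z$ in the first case, and by $Z\in\{0,e^{1-M}\}$ in the second. This proves the claim. Since $e^y\phi(y)$ is non-increasing, we also have $\phi(y+\epsilon_1)\le e^{-\epsilon_1}\phi(y)$.

For $0<u<1$, let $G(u)=(1-u)^{u-1}e^{-Mu}$. From $0\le-(1-u)\log(1-u)\le u$ we get
\[
e^{-Mu}\le G(u)\le e^{-(M-1)u}.
\]
The bounds on $\theta_M=\max_uuG(u)$ follow.

Take a profile $\mu$, and write $z=z(\mu)$, $y=y(\mu)$ and $u=\mu([0,e^{-M}])\ge w(\mu)$. Let $\Psi=a_\kappa(w(\mu))\phi(y+\epsilon_1)$ be its contribution to \eqref{eq:eta}. If $u\in\{0,1\}$ then $\Psi=0$. Otherwise, Jensen's inequality gives $y\ge uM-(1-u)\log\frac z{1-u}$. Therefore
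\begin{equation}\label{eq:profile}
\Psi\le e^{-\epsilon_1}a_\kappa(u)\,\phi(y)\qquad\text{and}\qquad\phi(y)\le G(u)\,z^{1-u}.
\end{equation}

In the other direction, for $0<w\le1/2$ consider the profile with mass $w$ at $0$ and mass $1-w$ at $1/(1-w)\le\beta$. It has mean one and average loss $-\log G(w)$. If this loss is at most $1$, then adding $\epsilon_1$ keeps it at most $M-1$. Hence
\begin{equation}\label{eq:twopoint}
\eta(\epsilon_1,\kappa)\ge e^{-\epsilon_1}a_\kappa(w)\,G(w)\qquad\text{whenever }w\le1/2\text{ and }G(w)\ge1/e .
\end{equation}
These conditions hold for all $0<w\le1/M$.

\emph{Part (a).} Let $w_M\in(0,1)$ be the unique root of $1/w+1+\log(1-w)=M$. Consider
\[
\Gamma(u)=(1+u)\log u-Mu-u\log w_M-(1-u)\log(1-w_M).
\]
On $(0,1)$ we have $\Gamma''(u)=1/u-1/u^2<0$, and $\Gamma'(w_M)=0$. So $e^{\Gamma(u)}\le e^{\Gamma(w_M)}=w_MG(w_M)$. By the weighted AM--GM inequality,
\[
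uG(u)z^{1-u}=e^{\Gamma(u)}\Big(\frac{w_M}u\Big)^u\Big(\frac{(1-w_M)z}{1-u}\Big)^{1-u}
\le w_MG(w_M)\big(w_M+(1-w_M)z\big).
\]
Taking $z=1$ shows that $\theta_M=w_MG(w_M)$. By \eqref{eq:profile} and $a_\kappa(u)\le u$, every profile has
\[
\Psi\le e^{-\epsilon_1}\theta_M\big(w_M+(1-w_M)z\big).
\]
The right side is affine in $z$, so $\eta(\epsilon_1,\kappa)\le e^{-\epsilon_1}\theta_M$ for all $\kappa\ge0$.

The equation for $w_M$ gives $w_M\le1/(M-1)\le1/2$ and $-\log G(w_M)=1+w_M+\log(1-w_M)\le1$. So \eqref{eq:twopoint} applies at $w_M$. Moreover, $h(w_M)\le\log(eM)/(M-1)$. By Lemma~\ref{lem:info}, $a_\kappa(w_M)=w_M$ throughout the stated range of $\kappa$. This proves (a).

\emph{Part (b).} By Lemma~\ref{lem:info} and \eqref{eq:profile}, $\kappa e^{\epsilon_1}\Psi\le\phi(y)/\log(1/u)$. Let $u_0=\log M/(M-1)<1$. We bound this ratio in four cases, using $z^{1-u}\le1+z$ and $\log(1/u)\ge1-u$.
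\begin{itemize}
\item If $u\le u_0$, then $\phi(y)\le z$, so the ratio is at most $z/\log(1/u_0)$.
\item If $u_0<u\le1/2$, then $G(u)\le1/M$, so the ratio is at most $2(1+z)/M$.
\item If $u>1/2$ and $1-u\ge1/R$, then the ratio is at most $Re^{-(M-1)/2}(1+z)$.
\item If $1-u<1/R$, then $y\ge M-(1-u)R\ge M-1$. So $\phi(y)\le e^{1-M}(1-u)R$, and the ratio is at most $Re^{1-M}$.
\end{itemize}
The fourth bound is smaller than the third. The sum of the first three is affine in $z$ and bounds the ratio in every case. Hence
\begin{equation}\label{eq:logupper}
\kappa e^{\epsilon_1}\eta(\epsilon_1,\kappa)\le\frac1{\log(1/u_0)}+\frac4M+2Re^{-(M-1)/2}.
\end{equation}
When $\log\beta\le e^{M/4}$, the right side is $O(1/\log M)$ for $M\ge3$, and it is $(1+o(1))/\log M$ as $M\to\infty$. Together with $\eta\le e^{-\epsilon_1}\theta_M$, this gives the upper bounds.

For the lower bounds, combine \eqref{eq:twopoint} with Lemma~\ref{lem:info}. The choice $w=1/M$ gives
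\begin{equation}\label{eq:loglower}
\eta(\epsilon_1,\kappa)\ge e^{-2}\min\Big(\frac1M,\ \frac1{\kappa\log(eM)}\Big).
\end{equation}
For $\kappa\ge M$, the choice $w=1/(M\log M)$ gives
\[
\eta(\epsilon_1,\kappa)\ge\frac{e^{-\epsilon_1}e^{-1/\log M}}{\kappa\log(eM\log M)}=(1-o(1))\frac{e^{-\epsilon_1}}{\kappa\log M}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:log}]
The first claim follows from Theorems~\ref{thm:free} and~\ref{thm:log}(a). By \eqref{eq:logupper}, Theorem~\ref{thm:upper} applies with $\kappa=C/(\epsilon_2\log M)$ for a large absolute constant $C$. This gives the upper bound on $m^*(N)$.

Now let $\epsilon_2<e^{-\epsilon_1}\theta_M$. If $\epsilon_2<1/(e^2M)$, take $\kappa=1/(2e^2\epsilon_2\log(eM))$ and use \eqref{eq:loglower}. Otherwise, take $\kappa=(M-1)/\log(eM)$ and use Theorem~\ref{thm:log}(a). In both cases $\eta(\epsilon_1,\kappa)>\epsilon_2$ and $\kappa=\Omega(1/(\epsilon_2\log M))$. Theorem~\ref{thm:lower} gives the lower bound.
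\end{proof}

\end{document}
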